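# Rounding by Separators for Directed Bandwidth and other Vertex-Ordering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized polynomial-time $O(\log^{3/2}n\,(\log\log n)^8)$ approximation for the minimum bandwidth of a topological ordering of an acyclic digraph. The ratio drops to $O(\log n\,(\log\log n)^8)$ when the underlying graph excludes a fixed minor. The first ratio also holds for any efficiently computable monotone norm of the edge lengths under precedence constraints. It holds for bandwidth and cutwidth together as well, provided some ordering meets both targets. All these results follow from one theorem that assembles an ordering from balanced separators. Its loss, $O(\log n\,(\log\log n)^8)$, is optimal up to powers of $\log\log n$.

## 1 Introduction

An *ordering* of a set $V$ of $n$ vertices is a bijection $\pi:V\to\{1,\dots,n\}$. The *dilation* of a pair $uv$ is $|\pi(u)-\pi(v)|$. Given a hypergraph on $V$ with positive integer weights, let $\chi(A)$ be the weight of the hyperedges that have vertices both inside and outside $A$. The *cutwidth* of $\pi$ is the largest value of $\chi$ on a prefix of $\pi$.

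We study three problems.

1. *Directed Bandwidth*: given an acyclic digraph, find a topological ordering that minimizes the largest dilation of an arc.

2. *Minimum-norm Ordering*: given a graph, a partial order on its vertices and a monotone norm computable in polynomial time, find a linear extension that minimizes the norm of the vector of edge dilations.

3. *Bounded Ordering*: given bounds $d(u,v)\in\{0,1,2,\dots,\infty\}$, a weighted hypergraph and an integer $M$, find an ordering of cutwidth at most $M$ with
$$\pi(v)-\pi(u)\le d(u,v)\qquad\text{for all }u\ne v.$$

In the third problem, $d(u,v)=0$ forces $v$ to precede $u$. Directed and undirected bandwidth are therefore special cases.

Throughout, $\tilde O$ hides a factor $(\log\log n)^8$. Our algorithms run in expected polynomial time. For Directed Bandwidth with optimum $b$ we obtain the ratio
$$\tilde O\big(\log n\sqrt{\log 2b}\big)\le\tilde O(\log^{3/2}n),$$
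and the ratio $\tilde O(\log n)$ if the underlying graph excludes a fixed minor. For Minimum-norm Ordering the ratio is $\tilde O(\log^{3/2}n)$. For a feasible instance of Bounded Ordering, we meet all the bounds, including $M$, up to a factor $\tilde O(\log^{3/2}n)$. In particular, precedence constraints are met exactly.

Blum, Konjevod, Ravi and Vempala [3] introduced semi-definite relaxations for the undirected problems. They obtained $O(\sqrt{n/b}\log n)$ for bandwidth and $O(\log^{3/2}n)$ for the Euclidean norm of the dilations. Feige [9] gave a polylogarithmic ratio for bandwidth, which was improved to $\log^3 n$, up to powers of $\log\log n$, by Dunagan and Vempala [8] (see also [17]). This is still the bound quoted in [6]. For trees, Gupta [14] obtained $O(\log^{2.5}n)$. For the sum of the dilations, the better ratio $O(\sqrt{\log n}\log\log n)$ is known [5, 10]. We know of no published polylogarithmic guarantee for Directed Bandwidth, or for bandwidth and cutwidth together.

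The algorithms of [3, 8, 9] end with a projection to a random line. Ours uses recursive separators, the classical method for cutwidth and register allocation [18, 20]. Plain recursion fails for bandwidth, because an edge that crosses the first cut may receive dilation close to $n$. Our contribution is a way to repair it. We show that separators of quality $\alpha$ give an ordering of quality $\tilde O(\alpha\log n)$, for arbitrary one-sided bounds $d$. The separators themselves are obtained by the methods of [1, 2].

Directions matter in the applications. Band elimination on an unsymmetric matrix has separate lower and upper bandwidths, which are separate bounds $d(u,v)$. In a computation graph, the dilation of an arc is the time a value waits for its consumer. If each value forms a hyperedge with its consumers, the cutwidth of a topological ordering is the peak memory occupied by live values. Bounded Ordering controls waiting times and memory together.

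Directed Bandwidth is NP-hard even on trees [12]. Its parameterized version is XNLP-complete on directed trees [4], and exponential-time algorithms for a one-sided variant appear in [15]. Undirected bandwidth is NP-hard to approximate within any constant [7], and has a parameterized approximation [6].

## 2 The Semi-Definite Relaxation

The rounding needs only one kind of object from the relaxation. We define that object first.

### 2.1 Splitters

We allow real bounds $d(u,v)\in[0,\infty]$. A function $f:V\to\mathbb R$ is *$d$-Lipschitz* if $f(v)-f(u)\le d(u,v)$ for all $u\neq v$. Its *variation* is
$$\operatorname{var}(f)=\int\chi(\{f\le z\})\,dz=\sum_e w_e\big(\max_e f-\min_e f\big),$$
where $w_e$ is the weight of the hyperedge $e$. When there are no hyperedges we take $M=0$.

Suppose a set is formed from $A_1,\dots,A_r$ by unions and intersections. A hyperedge that it cuts is cut by some $A_i$, so its $\chi$-value is at most $\sum_i\chi(A_i)$. In particular, the maximum and the minimum of two functions have variation at most the sum of the two variations.

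Fix a small constant $c>0$. For $\alpha\ge1$ and $W\subseteq V$ with $|W|\ge2$, an *$\alpha$-splitter for $W$* is a $d$-Lipschitz function $f:V\to[0,|W|/\alpha]$ such that:

* each of the values $0$ and $|W|/\alpha$ is taken by at least $c|W|$ vertices of $W$;
* $\operatorname{var}(f)\le M|W|$.

### 2.2 The program

The program $\mathrm{SDP}(W)$ has a vector $z_v$ and a real number $p_v$ for every $v\in V$. Writing $\rho(u,v)=|z_u-z_v|^2$, its constraints are

$$
\begin{aligned}
\rho(u,v)+p_v-p_u&\le 2d(u,v)&&\forall\, u\ne v&&(1)\\
|p_u-p_v|&\le\rho(u,v)&&\forall\, u,v&&(2)\\
\rho(u,v)&\le\rho(u,x)+\rho(x,v)&&\forall\, u,v,x&&(3)\\
\sum_{v\in U}\rho(u,v)&\ge|U|^2/4&&\forall\, u\in W,\ U\subseteq W\setminus\{u\}&&(4)\\
\sum_e w_e\max_{u,v\in e}\rho(u,v)&\le M|W|.&&&&(5)
\end{aligned}
$$

The left side of (1) is a directed metric of the type used in [1]. The spreading constraints (4) are those of [5, 10]. As in [3], they are separated by sorting.

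Suppose $\pi$ solves the Bounded Ordering instance. Let $p_v$ be the number of $x\in W$ with $\pi(x)\le\pi(v)$, and let $\rho(u,v)=|p_u-p_v|$. A line metric is a squared Euclidean distance, and (1)–(4) are immediate. The left side of (5) is a sum of $|W|$ values of $\chi$ on prefixes of $\pi$. Hence $\mathrm{SDP}(W)$ is feasible for every $W$.

By (4), a closed ball of radius $r$ centered in $W$ contains at most $4r+1$ points of $W$. So distinct points of $W$ are at distance at least $1/4$. Also, a ball centered in $W$ that contains more than half of $W$ has radius at least $\max\{1/4,(|W|-2)/8\}\ge|W|/16$.

We treat the program as exactly solvable. The ellipsoid method [13] leaves an exponentially small error, which affects only constants. Indeed, adding a tiny multiple of the uniform metric restores (3) and (4). A function that is $d$-Lipschitz up to an additive $\varepsilon$ can be made exactly so by a shortest-path computation that changes it by at most $n\varepsilon$.

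## 3 The Algorithm

The algorithm is given an oracle for $\alpha$-splitters. It computes a *layering* $F:V\to\mathbb Z$ with few vertices in each layer, and then sorts by $F$. Call an integer function $g$ *admissible* if $g(v)-g(u)\le\lceil d(u,v)\rceil$ for all $u\ne v$.

**Parameters.** Assume $n$ is large, and take logarithms to base 2. Let $L=\lceil\log n\rceil$, and let $Q$ be the least power of two with $\log(64Q^5L)\le Q/16$. Thus $Q=O(\log\log n)$. Put
$$N=QL,\qquad B=32Q^2N,\qquad D=Q^2B,\qquad S=\lfloor\log D\rfloor+1\le Q/16,$$
$$\Lambda=\lceil C\alpha Q^2\rceil,\qquad \Gamma_j=2\Lambda DQ+66\Lambda j,$$
where $C$ is a large constant depending only on $c$.

**Windows.** Let $T=Q^h$ be the least power of $Q$ that is at least $n$. The *windows* form a $Q$-ary tree of depth $h\le L$. The root is $[0,T]$, and the children $K_1,\dots,K_Q$ of a window $K$ divide it into equal intervals, from left to right. We write $|K|$ for the length of $K$. Leaves have length 1.

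**Levels.** For an integer function $g$ and a set $Z\subseteq V$, call an integer $x$ *light* if $\chi(\{g\le x\})\le\Lambda M$ and
$$|Z\cap g^{-1}(I)|\le\Lambda|I|\qquad\text{for every finite set $I$ of consecutive integers containing }x.$$
An element $x$ of $Y\subseteq\mathbb Z$ is *$k$-dense in $Y$* if, for every integer $\nu\ge1$, each of $(x,x+\nu k]$ and $[x-\nu k,x)$ contains at least $\nu$ elements of $Y$.

List all pairs $(k,\nu/k)$ in which $k\in\{1,2,4,\dots,2^{S-1}\}$ and $\nu$ is a positive integer with $\nu/k\le1/Q$. Sort them by the second entry, and let $k_1,\dots,k_J$ be the resulting first entries. Put $k_0=16$. The pair $(g,Z)$ then determines sets
$$Y_0\subseteq Y_1\subseteq\dots\subseteq Y_{J+1}.$$
Here $Y_{J+1}$ is the set of light integers, and $Y_i$ consists of the elements of $Y_{i+1}$ that are $k_i$-dense in $Y_{i+1}$.

**Ramps.** A *ramp* on $K=[t_0,t_1]$ consists of a pair $(g,Z)$, a *rank* $i\ge1$, and *markers*
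$$x_{t_0}<x_{t_0+1}<\dots<x_{t_1}\qquad\text{in }Y_i.$$
It has the following attributes.

* Its *length* is $x_{t_1}-x_{t_0}$, and its *pace* is its length divided by $|K|$.
* Its *class* is the integer $s\ge0$ for which the pace lies in $[2^s,2^{s+1})$.
* Its *cargo* is $\{v\in Z:x_{t_0}\le g(v)<x_{t_1}\}$. Markers are light, so the size of the cargo is at most $\Lambda$ times the length.

To *restrict* a ramp to a subwindow is to keep the markers indexed by that subwindow.

Each window $K$ has a *pool* $W_K\subseteq V$ and a list of ramps. Its *load* is $|W_K|$ plus $2\Lambda$ times the total length of its ramps. The root has pool $V$ and no ramps, and all other windows start empty.

**Downward pass.** A window $K=[t_0,t_1]$ of depth $j<h$ is processed as follows.

1. *Select.* Class $s$ is *crowded* if at least $B/2^s$ ramps of $K$ belong to it. Select all ramps in crowded classes. If more than $N$ selections have been made at $K$ and its ancestors together, abort. Hand each unselected ramp, restricted, to every child.

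2. *Renew.* Do the following for each selected ramp, say of class $s$ and rank $i$.
   * Put $k=2^s/(32Q)$, and let $i'\ge i$ be the first index with $k_{i'}=k$.
   * Enumerate $Y_{i'+1}$ upward from $x_{t_0}$ as $a_0<a_1<\cdots$, and downward from $x_{t_1}$ as $a'_0>a'_1>\cdots$.
   * Choose $\zeta\in[1,2)$ and $i^*\in\{1,\dots,Q\}$ uniformly and independently.
   * Form two ramps on $K$ with the same $(g,Z)$ and rank $i'+1$. The *forward* ramp has marker $a_{\lfloor\zeta\tau\rfloor}$ at $t_0+\tau$. The *backward* ramp has marker $a'_{\lfloor\zeta\tau\rfloor}$ at $t_1-\tau$.
   * Hand the restrictions of the forward ramp to $K_1,\dots,K_{i^*}$, and those of the backward ramp to $K_{i^*},\dots,K_Q$. Add the cargo of the old ramp to the pool of $K_{i^*}$.

3. *Divide the pool.* Let $n_i$ be $\Gamma_j|K_i|$ minus the current load of $K_i$, and let $\ell=48|K|/Q$. Lemma 3 below gives an admissible $g:V\to[\ell,Q\ell]$ and a small set $Z\subseteq W_K$. The function $g$ maps $W_K\setminus Z$ to multiples of $\ell$, and sends at most $n_i$ of these vertices to $i\ell$.

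   For $0\le i\le Q$, choose $y_i\in Y_0$ in the middle third of $[i\ell,(i+1)\ell]$. Add $\{v\in W_K:y_{i-1}\le g(v)<y_i\}$ to the pool of $K_i$. Hand $K_i$ two new ramps of rank 1 for $(g,Z)$, each having $|K_i|+1$ consecutive elements of $Y_1$ as markers. The first starts at $y_{i-1}$ and the second ends at $y_i$.

After an abort we start again.

**Upward pass.** We define a function $X_K$ for each pool and a function $R_r$ for each ramp $r$. They take values in the window to which they belong.

At a leaf $K=[t,t+1]$, let $X_K=t$. Let $R_r(v)=t$ if $g(v)\le x_t$, and $R_r(v)=t+1$ otherwise.

At any other window $K$, the function of the pool, or of a ramp, is
$$\min K+\sum_{i=1}^Q(H_i-\min K_i).\tag{6}$$
If that pool or ramp handed one ramp $r'$ to $K_i$, then $H_i=R_{r'}$. If it handed two ramps $r',r''$, where $r'$ has the lower markers, then
$$H_i=\max\{R_{r''},\ \min\{R_{r'},X_{K_i}\}\}.\tag{7}$$

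Finally, $F=X_{[0,T]}$. We sort by $F$ and break ties by an ordinary recursive-separator ordering.

### 3.1 Overview of the analysis

Think of $t$ as time and of $\{F\le t\}$ as a growing set. For $F$ to be admissible, a cut that has been made must keep advancing. A ramp is such a moving cut, with position $\{g\le x_t\}$ at time $t$. The pool holds the vertices that are still free to go anywhere in the window. Each division of a pool starts two ramps per child, and pool vertices fill whatever capacity the ramps leave.

A ramp may have to pass many vertices in a short time. We then return its cargo to a pool and replace it by two slower ramps, one on each side of the obstacle. Formula (7) joins these pieces by a maximum and a minimum, so the Lipschitz constant does not grow.

The price is that slower ramps need more levels, which means moving to a larger set $Y_i$. A renewal with parameter $k$ spends $1/k$ from a fixed budget. This is why we renew only crowded classes: an expensive renewal happens only as part of a large batch. The random choices ensure that only $\tilde O(\log n)$ renewals concern any given moment. There are then few large batches, and the budget lasts.

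## 4 Approximation Guarantees

We first obtain splitters from the relaxation. The median argument follows [1].

**Lemma 1** *Let $\rho$ be a metric and $p$ a function satisfying (1). If there are hyperedges, assume also (2) and (5). Given $A,A'\subseteq W$, each of size at least $2c|W|$, with $\rho(A,A')\ge2|W|/\alpha$, we can compute an $\alpha$-splitter for $W$.*

**Proof.** Let $\mu$ and $\mu'$ be medians of $p$ on $A$ and $A'$, and name the sets so that $\mu\le\mu'$. Let $f(v)$ be $(p_v-\mu+\rho(v,A))/2$, truncated to $[0,|W|/\alpha]$. Then $f$ vanishes on at least half of $A$ and equals $|W|/\alpha$ on at least half of $A'$. It is $d$-Lipschitz by (1). By (2) we have $|f(u)-f(v)|\le\rho(u,v)$, so (5) bounds its variation. □

The structure theorem of Arora, Rao and Vazirani [2] concerns $m$ unit vectors whose squared distances satisfy the triangle inequality and have average $\Omega(1)$. It finds, in randomized polynomial time, two sets of $\Omega(m)$ vectors at squared distance $\Omega(1/\sqrt{\log m})$. We use it in the following form.

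**Fact 1** *Let $\rho$ be a squared Euclidean distance on $m\ge2$ points, repetitions allowed, that satisfies the triangle inequality. Suppose each point is at distance at least $R>0$ from at least $m/4$ points. Then we can find two sets of $\Omega(m)$ points at distance $\Omega(R/\sqrt{\log m})$.*

To see this, note that the Gaussian kernel $e^{-\rho/R}$ is the Gram matrix of a family of unit vectors. Their squared distances $2(1-e^{-\rho/R})$ are at most $2\rho/R$ and have average $\Omega(1)$. They satisfy the triangle inequality by concavity.

**Lemma 2** *From a solution of $\mathrm{SDP}(W)$ we can compute an $O(\sqrt{\log n})$-splitter for $W$.*

**Proof.** Each point of $W$ is at distance at least $|W|/16$ from at least half of $W$. Apply Fact 1 and Lemma 1. □

The next lemma turns splitters into a division with prescribed sizes.

**Lemma 3** *Let $W\subseteq V$, let $\ell\ge1$ be an integer, and let $n_1,\dots,n_Q$ be nonnegative integers with sum at least $|W|$. Put $H=2+c^{-1}\ln(1+|W|/(\alpha\ell))$. Using $\alpha$-splitters, we can find an admissible $g:V\to[\ell,Q\ell]$ and a set $Z\subseteq W$ with*
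$$|Z|\le6\alpha HQ\ell,\qquad\operatorname{var}(g)\le6\alpha HQ\ell M,$$
*such that $g$ maps $W\setminus Z$ to multiples of $\ell$ and sends at most $n_i$ of these vertices to $i\ell$.*

**Proof.** First let $U\subseteq V$, and let $\lambda\ge1$ be an integer with $|U|\ge2\alpha\lambda$. Take a splitter $f$ for $U$ and a uniform $z\in[0,|U|/\alpha-\lambda]$. Let $q$ be $\lfloor f-z\rfloor$, truncated to $[0,\lambda]$. Then $q$ is admissible, and each of its extreme values is taken by at least $c|U|$ vertices of $U$.

The density of $z$ is at most $2\alpha/|U|$. So the expected number of vertices of $U$ with $0<q<\lambda$ is at most $2\alpha\lambda$, and the expected variation of $q$ is at most $2\alpha\lambda M$. Some $z$ achieves at most three times both bounds. We find one by trying the polynomially many cases.

If $W$ is empty, take $g=\ell$. Otherwise write a nondecreasing list of $|W|$ multiples of $\ell$ from $[\ell,Q\ell]$, with at most $n_i$ copies of $i\ell$. We recurse on a set $U$ together with a sublist of $|U|$ consecutive entries, starting from $W$ and the whole list. Let the first and last entries of the sublist be $\theta$ and $\theta+\lambda$.

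* If $\lambda=0$, return the constant $\theta$.
* If $|U|<2\alpha\lambda$, return the constant $\theta$ and put $U$ into $Z$.
* Otherwise take $q$ as above. Let $U_0$ and $U_1$ be the parts of $U$ where $q=0$ and $q=\lambda$, and put the rest of $U$ into $Z$. Give $U_0$ the first $|U_0|$ entries and $U_1$ the last $|U_1|$ entries. If the two calls return $g_0$ and $g_1$, return $\max\{g_0,\min\{\theta+q,g_1\}\}$.

Each returned function is admissible and has values in $[\theta,\theta+\lambda]$. In the last case $g_0\le g_1$ everywhere, so the result equals $g_0$ on $U_0$ and $g_1$ on $U_1$. Thus the vertices of $W\setminus Z$ receive the values of different entries of the list.

Sizes shrink by a factor $1-c$ at each step, and only sets of size at least $2\alpha\ell$ are split. So the recursion has at most $H$ levels. On each level the values of $\lambda$ sum to at most $Q\ell$. Each call adds at most $6\alpha\lambda$ to $|Z|$ and at most $6\alpha\lambda M$ to the variation. □

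We also need the discrete Hardy–Littlewood maximal inequality. It holds because a minimal cover by intervals covers no point more than twice.

**Fact 2** *Given nonnegative weights on the integers with total $\sigma$, at most $2\sigma/\theta$ integers lie in a finite interval whose average weight exceeds $\theta$.*

The sets $Y_i$ are a finite analogue of the nested sets in Zahorski's construction [21], in which each set consists of density points of the next.

**Lemma 4** *(a) If $|Z|\le\Lambda\ell/40$ and $\operatorname{var}(g)\le\Lambda M\ell/40$, then fewer than $\ell/5$ integers lie outside $Y_0$.*

*(b) Every sequence of powers of two, each at most $2^{S-1}$, whose reciprocals sum to at most $1/Q$ is a subsequence of $k_1,\dots,k_J$.*

**Proof.** (a) By Fact 2 and Markov's inequality, at most $3\ell/40$ integers are not light.

Now suppose that $Y$ omits $m$ integers and $k\ge2$. If $x\in Y$ violates $k$-density on its right, then some interval $[x,x+\nu k]$ contains at most $\nu$ elements of $Y$ and at least $\nu(k-1)$ non-elements. Cover the violators from left to right by disjoint intervals of this kind. This shows that there are at most $m/(k-1)$ of them. The same holds on the left.

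So passing to the $k$-dense elements multiplies the number of omitted integers by at most $1+2/(k-1)\le e^{4/k}$. Since $\sum_{i=0}^J1/k_i\le1/16+S/Q\le1/8$, the total factor is less than 2.

(b) Start at position 0. On reading $k$, move to the next larger multiple of $1/k$. This advances the position by at most $1/k$, so the position never exceeds $1/Q$. The pairs $(k,\text{position})$ so visited occur in this order in the sorted list. □

**Lemma 5** *Let $a_0<a_1<\cdots$ be integers with $a_\nu\le a_0+\nu k$ for all $\nu$. Let $\zeta$ be uniform in $[1,2)$, and put $x_\tau=a_{\lfloor\zeta\tau\rfloor}$. Fix an integer $\tau\ge0$ and a number $A\ge4$. With probability at least $1-16/A$,*
$$x_{\tau''}-x_{\tau'}\le Ak(\tau''-\tau')\qquad\text{for all integers }0\le\tau'\le\tau<\tau''.$$

**Proof.** If $\tau''-\tau'\ge\tau$, then $x_{\tau''}-x_{\tau'}\le2k\tau''\le4k(\tau''-\tau')$. So a violation requires $\tau\ge1$ and $\tau''<2\tau$.

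Give the index $\nu$ weight $a_{\nu+1}-a_\nu$ for $0\le\nu<4\tau$. The total weight is at most $4\tau k$. In a violation, the index interval $[\lfloor\zeta\tau'\rfloor,\lfloor\zeta\tau''\rfloor)$ contains $\lfloor\zeta\tau\rfloor$ and has at most $2(\tau''-\tau')$ elements. Its average weight therefore exceeds $Ak/2$. By Fact 2, at most $16\tau/A$ indices lie in such an interval. But $\lfloor\zeta\tau\rfloor$ is uniform over $\tau$ values. □

### 4.1 From splitters to orderings

**Lemma 6** *Until an abort occurs, every step of the downward pass can be carried out. Moreover, a window $K$ of depth $j$ has load at most $\Gamma_j|K|$, and the paces of its ramps sum to at most $D$.*

**Proof.** The bounds hold at the root. Assume them for $K$ and its ancestors. All classes seen so far then lie in $\{0,\dots,S-1\}$.

*The index $i'$ exists.* Trace a selected ramp back, through restrictions and renewals, to its creation in Step 3. Its renewals, including the present one, take place at different ancestors of $K$ or at $K$. A renewal in class $s$ belongs to a batch of at least $B/2^s$ selections. Hence its parameter satisfies
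$$\frac1k=\frac{32Q}{2^s}\le\frac{32Q}{B}\cdot(\text{size of the batch}).$$
The batches have total size at most $N$, so these reciprocals sum to at most $32QN/B=1/Q$. In particular, each $k$ is a power of two between $Q$ and $2^{S-1}$. By Lemma 4(b), the parameters form a subsequence of $k_1,\dots,k_J$. Taking the first available index each time finds such a subsequence.

*Paces.* The end markers of the old ramp lie in $Y_i\subseteq Y_{i'}$, so they are $k$-dense in $Y_{i'+1}$. The forward and backward ramps thus have length at most $2k|K|$ each. Together this is at most $1/(8Q)$ of the old length. In particular, all forward markers lie below all backward markers.

The paces in an uncrowded class sum to less than $2B$. So the total length handed down in Steps 1 and 2 is at most $(2SB+D/(8Q))|K|$. Each ramp created in Step 3 has pace at most $k_0=16$. The paces in any child therefore sum to at most
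$$2QSB+D/8+32\le D.$$

*Loads.* Consider a ramp of $K$ of length $\lambda$. If it is not selected, it contributes $2\Lambda\lambda$ in total to the loads of the children. If it is renewed, it contributes at most $\Lambda\lambda+2\Lambda\lambda/(8Q)\le2\Lambda\lambda$.

So before Step 3, the loads of the children sum to at most the load of $K$ minus $|W_K|$. This gives $\sum_i n_i\ge|W_K|$. The same sum is at most $2\Lambda D|K|=\Gamma_0|K_i|$, which gives $n_i\ge0$. Hence Lemma 3 applies.

We have $|W_K|\le\Gamma_h|K|\le3\Lambda DQ|K|$, and so $|W_K|/(\alpha\ell)\le2CD^2$. Therefore
$$H\le2+c^{-1}(\ln(3C)+Q/8)\le CQ/240$$
when $C$ is large enough. It follows that $|Z|\le\Lambda\ell/40$ and $\operatorname{var}(g)\le\Lambda M\ell/40$. By Lemma 4(a), the levels $y_i$ exist.

Step 3 raises the load of $K_i$ by at most $n_i+|Z|+64\Lambda|K_i|$. Since $|Z|\le2\Lambda|K_i|$, the final load is at most $(\Gamma_j+66\Lambda)|K_i|=\Gamma_{j+1}|K_i|$. □

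**Lemma 7** *The downward pass aborts with probability at most $Te^{-3L}=o(1)$.*

**Proof.** Fix a leaf, and consider only the windows that contain it. Call a renewal in class $s$ at such a window *lucky* if both of the following hold:

* the child $K_{i^*}$ does not contain the leaf;
* the single ramp handed toward the leaf has pace at most $2^{s-1}$ when restricted to any of the windows containing the leaf.

Apply Lemma 5, or its mirror image, with $A=16Q$, so that $Ak=2^{s-1}$. Whatever has happened earlier, a renewal is unlucky with probability at most $2/Q$. At most $N$ renewals are performed at these windows. The number $U$ of unlucky ones therefore satisfies
$$\mathbf E[e^U]\le\big(1+2(e-1)/Q\big)^N\le e^{4L},$$
and so $\Pr[U>7L]\le e^{-3L}$.

Group the ramps on these windows into chains. A chain starts with a ramp made in Step 3 or by an unlucky renewal, and continues through restrictions and lucky renewals. There are at most $2h+2U$ chains. The classes in which a chain is selected strictly decrease, so it is selected at most $S$ times. An abort at one of these windows thus implies
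$$QL=N<S(2h+2U)\le\frac Q8(L+U),$$
that is, $U>7L$. Now sum over the $T<Qn$ leaves. □

**Lemma 8** *If the downward pass does not abort, then:*

*(a) $F$ is admissible;*

*(b) every layer $F^{-1}(t)$ has at most $2\Gamma_h$ vertices;*

*(c) $\chi(\{F\le t\})\le3N\Lambda M$ for every $t$.*

**Proof.** We first record the shape of (6). Whether it defines the function of a pool or of a ramp, there are a function $g$ and levels $y_0<\dots<y_Q$ with these properties:

* the markers handed to $K_i$ begin at $y_{i-1}$ and end at $y_i$;
* if two ramps $r',r''$ are handed to $K_i$, the last marker $x'$ of $r'$ is at most the first marker $x''$ of $r''$.

For a ramp, $y_0$ and $y_Q$ are its own end markers, and the properties follow from the length bound in the proof of Lemma 6. For a pool, the new ramps have length at most $\ell/3$, so $x'\le i\ell\le x''$.

(a) The upward pass depends on $v$ only through the vector $(g(v))_g$, which has one coordinate for each function created in Step 3. So we may evaluate all our functions at an arbitrary integer vector $\xi=(\xi_g)_g$. Call a function $H$ *tame* if it is nondecreasing in every coordinate and $H(\xi+\mathbf 1)\le H(\xi)+1$.

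We prove from the leaves upward that all the functions are tame, and that the function of a ramp on $K$ equals $\min K$ when $\xi_g$ is at most its first marker and $\max K$ when $\xi_g$ is at least its last. This is clear at a leaf.

Maxima and minima preserve tameness, so each $H_i$ is tame. Also, $H_i=\min K_i$ for $\xi_g\le y_{i-1}$, and $H_i=\max K_i$ for $\xi_g\ge y_i$. Consequently, replacing $\xi$ by $\xi+\mathbf 1$ can change $H_i$ only if $y_{i-1}\le\xi_g<y_i$. This holds for at most one $i$. Hence (6) is tame and has the required extreme values. Note also that (6) equals $H_i$ when $y_{i-1}\le\xi_g<y_i$.

Every $g$ is admissible, so the vector of $v$ is at most the vector of $u$ plus $\lceil d(u,v)\rceil\mathbf 1$. Tameness gives $F(v)\le F(u)+\lceil d(u,v)\rceil$.

(b) Say that a leaf *holds* $v$ if $v$ is in its pool or in the cargo of one of its ramps. We claim that for $v\in W_K$, the value $X_K(v)$ is an endpoint of a leaf that holds $v$. We claim the same for $R_r(v)$ when $v$ is in the cargo of $r$. Both claims are clear at a leaf.

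At another window, choose $i$ with $y_{i-1}\le g(v)<y_i$. The value in question is $H_i(v)$. If one ramp was handed to $K_i$, then $v$ is in its cargo, and induction applies.

If two were handed, then $v\in W_{K_i}$. When $x'\le g(v)\le x''$, formula (7) gives $X_{K_i}(v)$. This case includes all pool vertices outside $Z$. Otherwise $v\in Z$, and there are two possibilities:

* $g(v)<x'$. Then $v$ is in the cargo of $r'$, and $H_i(v)=\min\{R_{r'}(v),X_{K_i}(v)\}$.
* $g(v)>x''$. Then $v$ is in the cargo of $r''$, and $H_i(v)=\max\{R_{r''}(v),X_{K_i}(v)\}$.

Induction applies in each case, which proves the claims. A leaf holds at most $\Gamma_h$ vertices by Lemma 6, and each integer is an endpoint of at most two leaves.

(c) We may assume $0\le t<T$. If $K_i$ contains the leaf $[t,t+1]$, then (6) is at most $t$ exactly when $H_i\le t$. Descending to that leaf, we express $\{F\le t\}$ by unions and intersections of $V$ and the sets $\{g\le x_t\}$ given by the ramps of the leaf. Along the way, the number of ramps rises by two per level and by at most one per renewal. So the leaf has at most $2h+N\le3N$ ramps, and all their markers are light. □

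**Theorem 1** *Given an oracle that returns an $\alpha$-splitter for any $W\subseteq V$ with $|W|\ge2$, we can find in expected polynomial time an ordering $\pi$ of cutwidth $\tilde O(\alpha\log n)\,M$ such that*
$$\pi(v)-\pi(u)\le\tilde O(\alpha\log n)\,\lceil d(u,v)\rceil\qquad\text{for all }u\ne v.$$

**Proof.** We first build the tie-breaking ordering $\pi'$. Given $W$, take a splitter $f$ and a threshold $z\in[0,|W|/\alpha)$ with $\chi(\{f\le z\})\le\alpha M$. Place $W\cap\{f\le z\}$ before the rest of $W$, and recurse on both parts. If $d(u,v)=0$, then $v$ precedes $u$ in $\pi'$. Every prefix of $\pi'$ is formed from $O(\log n)$ threshold sets and their complements, so $\pi'$ has cutwidth $O(\alpha M\log n)$.

Sort by $F$, breaking ties by $\pi'$. If $d(u,v)=0$, then $F(v)\le F(u)$, so $v$ precedes $u$. Otherwise Lemma 8 gives
$$\pi(v)-\pi(u)\le2\Gamma_h(\lceil d(u,v)\rceil+1)\le4\Gamma_h\lceil d(u,v)\rceil,$$
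and $\Gamma_h\le3\Lambda DQ=O(\alpha LQ^8)$.

Each prefix of $\pi$ has the form $\{F\le t-1\}\cup(\{F\le t\}\cap P)$, where $P$ is a prefix of $\pi'$. So the cutwidth is at most $6N\Lambda M+O(\alpha M\log n)=O(\alpha LQ^3)M$.

There are $O(T)$ windows, each with at most $3N$ ramps. The number $J$ is polylogarithmic, and each $Y_i$ omits only integers of polynomial size. A pass therefore takes polynomial time. By Lemma 7, the expected number of passes is $O(1)$. □

### 4.2 The three problems

**Theorem 2** *Given a feasible instance of Bounded Ordering, we can find in expected polynomial time an ordering that satisfies all its bounds, including the cutwidth bound, after they are multiplied by $\tilde O(\log^{3/2}n)$.*

**Proof.** The program $\mathrm{SDP}(W)$ is feasible for every $W$. Use Lemma 2 as the oracle in Theorem 1. □

**Theorem 3** *Minimum-norm Ordering has a randomized polynomial-time $\tilde O(\log^{3/2}n)$ approximation.*

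**Proof.** Minimize the norm of $(\rho(u,v))_{uv\in E}$ subject to (2), (3), constraints (4) for $W=V$, and
$$\rho(u,v)\le p_v-p_u\qquad\text{whenever }u\prec v.$$
This is a convex relaxation: take $p=\pi$ and $\rho(u,v)=|\pi(u)-\pi(v)|$.

Given a solution, let $d(u,v)=0$ if $v\prec u$, and $d(u,v)=\rho(u,v)$ otherwise. With no hyperedges, the solution is feasible for every $\mathrm{SDP}(W)$. Lemma 2 and Theorem 1 now give a linear extension. Since $\rho\ge1/4$, we have $\lceil\rho\rceil\le4\rho$, so every pair $uv$ has dilation $\tilde O(\log^{3/2}n)\,\rho(u,v)$. The norm is monotone, and the result follows. □

**Theorem 4** *Directed Bandwidth has a randomized polynomial-time $\tilde O(\log n\sqrt{\log 2b})$ approximation, where $b$ is the optimum. If the underlying graph excludes a fixed minor, it has an $\tilde O(\log n)$ approximation.*

**Proof.** We may order the weakly connected components separately, so assume the underlying graph is connected. For each arc from $u$ to $v$, set $d(u,v)=b'$ and $d(v,u)=0$. Let all other bounds be infinite, and use no hyperedges.

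Find the least integer $b'\ge1$ for which $\mathrm{SDP}(V)$ is feasible. Then $b'\le b$. Lemma 10 in the appendix supplies splitters with $\alpha=O(\sqrt{\log2b'})$, and with $\alpha=O(1)$ under the minor assumption. Apply Theorem 1. □

## 5 How good is the rounding?

Take integer bounds $d$ and no hyperedges. Let $s^*$ be the least $s\ge1$ for which some ordering satisfies $\pi(v)-\pi(u)\le s\,d(u,v)$ for all $u\neq v$, and assume that one exists.

Every set $W$ then has a $4s^*$-splitter, provided $c\le1/4$. To see this, take the rank function of Section 2.2, divide it by $s^*$, and truncate it between its quartiles on $W$. So the best quality of splitters bounds $s^*$ from below, and Theorem 1 says that it determines $s^*$ within $\tilde O(\log n)$. The logarithm cannot be removed.

**Lemma 9** *There are instances in which $\mathrm{SDP}(V)$ is feasible and every set has an $O(1)$-splitter, but $s^*=\Omega(\log n/\log\log n)$.*

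**Proof.** The local density of a graph is the maximum of $(|H|-1)/\operatorname{diam}(H)$ over its connected subgraphs $H$ with at least two vertices. There are caterpillars whose bandwidth exceeds their local density by a factor $\Omega(\log n/\log\log n)$; see [11]. Take such a tree, and let $\beta$ be its local density, rounded up.

Put $d=\beta$ on every edge in both directions, and let all other bounds be infinite. Let $p=0$, and let $\rho$ be $\beta$ times the tree metric. A tree metric is a squared Euclidean distance. A ball of radius $r$ has at most $2r+1$ vertices, which implies (4). So $\mathrm{SDP}(V)$ is feasible, and Lemma 10(b) gives the splitters. □

## 6 Conclusions and further work

The ratio $\tilde O(\log^{3/2}n)$ has two sources. A factor $\tilde O(\log n)$ comes from assembling separators, and Lemma 9 shows that this is nearly the best possible. A factor $O(\sqrt{\log n})$ comes from finding them. Any better algorithm for splitters would improve our results through Theorem 1.

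We have not shown that the two losses must multiply, and it remains open whether Directed Bandwidth has an $\tilde O(\log n)$ approximation on all acyclic digraphs. We have made no attempt to optimize the power of $\log\log n$.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev, $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems, *STOC*, 2005.

[2] S. Arora, S. Rao, U. Vazirani, Expander flows, geometric embeddings and graph partitioning, *J. ACM* 56(2), 2009.

[3] A. Blum, G. Konjevod, R. Ravi, S. Vempala, Semi-definite relaxations for minimum bandwidth and other vertex-ordering problems, *STOC*, 1998; *Theoret. Comput. Sci.* 235: 25–42, 2000.

[4] H. L. Bodlaender, M. Mallem, The parameterized complexity of scheduling with precedence delays: shuffle product and directed bandwidth, arXiv:2605.03727, 2026.

[5] M. Charikar, M. Hajiaghayi, H. Karloff, S. Rao, $\ell_2^2$ spreading metrics for vertex ordering problems, *Algorithmica* 56, 2010.

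[6] M. Chudnovsky, D. Lokshtanov, E. Nevo, Forbidden subgraphs of graphs with low bandwidth, arXiv:2609.01949, 2026.

[7] C. Dubey, U. Feige, W. Unger, Hardness results for approximating the bandwidth, *J. Comput. Syst. Sci.* 77, 2011.

[8] J. Dunagan, S. Vempala, On Euclidean embeddings and bandwidth minimization, *RANDOM-APPROX*, 2001.

[9] U. Feige, Approximating the bandwidth via volume respecting embeddings, *J. Comput. Syst. Sci.* 60, 2000.

[10] U. Feige, J. R. Lee, An improved approximation ratio for the minimum linear arrangement problem, *Inform. Process. Lett.* 101, 2007.

[11] U. Feige, K. Talwar, Approximating the bandwidth of caterpillars, *Algorithmica* 55, 2009.

[12] M. Garey, R. Graham, D. Johnson, D. Knuth, Complexity results for bandwidth minimization, *SIAM J. Appl. Math.* 34: 477–495, 1978.

[13] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

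[14] A. Gupta, Improved bandwidth approximation for trees and chordal graphs, *J. Algorithms* 40, 2001.

[15] P. Jain, L. Kanesh, W. Lochet, S. Saurabh, R. Sharma, Exact and approximate digraph bandwidth, *FSTTCS*, 2019.

[16] P. Klein, S. Plotkin, S. Rao, Excluded minors, network decomposition, and multicommodity flow, *STOC*, 1993.

[17] J. R. Lee, Volume distortion for subsets of Euclidean spaces, *Discrete Comput. Geom.* 41, 2009.

[18] T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM* 46, 1999.

[19] S. Rao, Small distortion and volume preserving embeddings for planar and Euclidean metrics, *SoCG*, 1999.

[20] R. Ravi, A. Agrawal, P. Klein, Ordering problems approximated: single-processor scheduling and interval graph completion, *ICALP*, 1991.

[21] Z. Zahorski, Sur la première dérivée, *Trans. Amer. Math. Soc.* 69, 1950.

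## Appendix

**Lemma 10** *Suppose there are no hyperedges and a solution $(\rho,p)$ of $\mathrm{SDP}(V)$ is given. Let $G$ be the graph of pairs $uv$ for which $d(u,v)$ or $d(v,u)$ is finite, and assume $G$ is connected. For every $W$ with $|W|\ge2$, we can compute an $\alpha$-splitter in expected polynomial time, where:*

*(a) $\alpha=O(\sqrt{\log2b})$, if $b\ge1$ and $d(u,v)+d(v,u)\le b$ on every edge of $G$;*

*(b) $\alpha=O(1)$, if $G$ excludes a fixed minor.*

**Proof.** Let $m=|W|$. By Lemma 1, it is enough to find two subsets of $W$ of size $\Omega(m)$ at distance $\Omega(m/\alpha)$.

(a) Adding (1) for $(u,v)$ and $(v,u)$ shows that $\rho\le b$ on every edge. Let $R$ be the least radius of a closed ball, centered at some $o\in W$, that contains more than $m/2$ points of $W$. Then $m/16\le R\le nb$.

If at least $m/4$ points of $W$ are farther than $2R$ from $o$, we are done. Otherwise let $W'$ be the set of points of $W$ within $2R$ of $o$, so that $|W'|\ge3m/4$. By the choice of $R$, every point of $W'$ is at distance at least $R$ from at least a third of $W'$.

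Put $\delta=R/(C'b)$ for a large constant $C'$. Let $P$ be a maximal subset of $W'$ with pairwise distances greater than $\delta$. The balls of radius $\delta/2$ around the points of $P$ are disjoint. Each contains at least $\delta/(2b)$ vertices, because $G$ is connected. All of them lie within $3R$ of $o$, where there are at most $12R+1\le20R$ vertices. Hence $|P|\le40C'b^2$.

Assign each point of $W'$ to a point of $P$ within distance $\delta$. If $x\in P$ receives $m_x$ points, make $\lfloor100|P|m_x/|W'|\rfloor$ copies of $x$. The number of copies is between $99|P|$ and $100|P|$. Each copy is at distance at least $R/2$ from at least $100|P|/3-|P|\ge25|P|$ copies.

Fact 1 gives two sets of $\Omega(|P|)$ copies at distance $\Omega(R/\sqrt{\log(C'b)})$. This distance is at least $4\delta$ when $C'$ is large. The points assigned to these copies form two sets of size $\Omega(m)$, at no less than half that distance.

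(b) Replace $\rho$ by the shortest-path metric of $G$ with edge lengths $\rho$. This changes no edge length, so (1) still holds. It decreases no distance, so a ball of radius $r$ still has at most $4r+1$ vertices. If $m<25$, any two distinct points of $W$ serve as the two sets. Assume $m\ge25$.

We use the padded decomposition theorem [16, 19]. For a fixed excluded minor there is a $\gamma>0$ with the following property. For any edge lengths and any $\Delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\Delta$ such that each vertex is *padded* with probability at least $1/2$. A vertex is padded if its ball of radius $\gamma\Delta$ lies within its part.

Take $\Delta=m/100$, so that each part has at most $2m/25$ vertices. With probability at least $1/4$, at least $m/3$ points of $W$ are padded. In that case, distribute the parts greedily into two groups, each containing at least $m/8$ padded points of $W$. The two sets of padded points are at distance at least $\gamma m/100$. □
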